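# A Black-Box Barrier to Separating Private Learning from Online and PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bun (NeurIPS 2020) used one-way functions to construct a concept class that can be learned efficiently with differential privacy but not online. Known separations in the other direction use order-revealing or functional encryption. We show that much of standard cryptography cannot replace these assumptions.

Consider a class built in a black-box way from one-way permutations, collision-resistant hashing, trapdoor permutations, identity-based encryption and fully homomorphic encryption, or from a group of prime order. If it has a polynomial-time PAC learner, then it has a pure-private learner that runs in polynomial time with a PSPACE oracle. Ideal versions of these primitives remain secure against such algorithms. Hence none of them gives a black-box separation of private learning from online learning, or even from PAC learning. It also follows that perfectly correct black-box traitor tracing for $N$ users from these primitives requires time $N^{\Omega(1)}$.

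## 1 Introduction

A classifier trained on personal records can disclose those records. Differential privacy [DMNS06] limits this disclosure, and Kasiviswanathan et al. [KLNRS11] introduced private PAC learning to measure what the protection costs. They showed that classes with short descriptions can be learned privately from polynomially many samples, and asked whether polynomial running time can be preserved too.

Statistically, private learning is tied to online learning. The two models have the same learnable classes [ALMM19, BLM20], and a number of samples nearly linear in the optimal mistake bound suffices for privacy [MY26].

Computationally, the models are incomparable, but the two separations rest on very different assumptions. Building on a class of Blum [Blu94], Bun [Bun20] showed that private learning can be easier than online learning if one-way functions exist. He asked about the converse. Bun, Cohen and Desai [BCD24] showed that private learning can also be harder, strengthening the separation from PAC learning of Bun and Zhandry [BZ16]. Both of these results use cryptography close to program obfuscation.

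Could one-way functions suffice in this direction as well? They do make private query release hard [KMUW18]. By an argument of Nissim, they also make private learning hard when the hypothesis must have a prescribed representation [BZ16, Section 5]. For unrestricted hypotheses, we show that black-box constructions fail, even from much stronger primitives.

**Theorem 1 (Informal).** *Let $\mathcal C$ be a concept class built in a black-box way from either*

1. *any combination of one-way permutations, collision-resistant hashing, trapdoor permutations, identity-based encryption (IBE) and fully homomorphic encryption (FHE), or*
2. *a group of prime order.*

*Suppose $\mathcal C$ has a polynomial-time PAC or online learner that is correct for every implementation of the primitives. Then $\mathcal C$ has a pure-private PAC learner that runs in polynomial time given the implementation and a PSPACE oracle.*

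The PSPACE oracle has no access to the primitives, so it does not help to break their ideal versions. Nor does it make the generic learner of [KLNRS11] efficient, since evaluating all the concepts takes exponentially many calls to the primitives. The separation of [Bun20] relativizes, so it survives this oracle. Theorem 1 thus shows that the two directions differ in the cryptography they need.

The theorem holds even if the non-private learner only handles honestly generated examples. This gives a consequence for traitor tracing, the main source of computational lower bounds in differential privacy [DNRRV09].

**Theorem 2 (Informal).** *In any perfectly correct, collusion-resistant traitor tracing scheme for $N$ users that is built in a black-box way from the primitives of Theorem 1, one of setup, generation of a single key, encryption and decryption takes time $N^{\Omega(1)}$.*

The closest earlier results are a traitor tracing lower bound of Tang and Zhang [TZ17] and an impossibility result for order-revealing encryption of Zhandry and Zhang [ZZ18]. Section 5.3 compares them with ours.

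As usual in PAC learning, we require the non-private learner to work for every target. Constructions that are learnable only for most keys are not covered, nor are constructions that use the code of a primitive.

**Proof idea of Theorem 1.** The label of an example is certified by the few oracle queries that the target concept makes on it. The learner cannot see these queries. We build a public program that, given an example, asks some queries and records the answers. We then simulate the non-private learner on a pool of annotated examples, inventing all other answers.

If the simulation avoids the unrecorded certificate queries, it is consistent with some correct implementation, so it is accurate. Otherwise it often asks an unrecorded certificate query of some example. Two independent simulations containing that example then ask the same such query with noticeable probability. We privately learn a short rule that lists the queries shared by two simulations, and add it to the program. The exponential mechanism can search over all such rules because a simulation makes no real oracle calls. Certificates are short, so polynomially many rounds suffice.

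Learning shared queries goes back to Impagliazzo and Rudich [IR89]. The use of correctness to force either success or a new query appears in [BI87, BKSY11]. Here the discovery must be private and must generalize to unseen examples.

Groups need a further idea, because a hidden linear relation can involve elements from many examples. We privately publish reference elements through which these relations can be expressed. The mechanism that does so extends the private parity learner of [KLNRS11].

## 2 Preliminaries

Throughout, $\alpha,\beta,\varepsilon\in(0,1]$. We identify an oracle with its set of query-answer pairs. All algorithms are clocked, so their resource bounds hold on arbitrary inputs and oracle answers. An algorithm is *query-efficient* if it runs in polynomial time with access to an oracle $O$ and to a fixed PSPACE-complete language. Its hypotheses may use both oracles.

### 2.1 PAC Learning

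A *source* is a deterministic polynomial-time oracle algorithm $E$. Given a key $s$ and a string $r$, both of length $\mathrm{poly}(d)$, it outputs a labeled example
$$E^O(s,r)=(x,y)\in\{0,1\}^d\times\{0,1\}.$$
A distribution $\mathcal D$ is *realizable relative to $O$* if it is supported on the outputs of $E^O(s,\cdot)$ for a single $s$. An efficiently evaluable concept class $\{c_s^O\}$ is the special case $E^O(s,x)=(x,c_s^O(x))$.

An $(\alpha,\beta)$-PAC learner takes independent samples from any realizable $\mathcal D$. With probability at least $1-\beta$ it outputs an oracle circuit $h$ with $\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]\le\alpha$.

**Definition 3.** A source is *black-box learnable* over a set $\mathcal O$ of oracles if one oracle algorithm, running in time $\mathrm{poly}(d,1/\alpha,1/\beta)$, is an $(\alpha,\beta)$-PAC learner for it relative to every $O\in\mathcal O$.

### 2.2 Online Learning

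An efficient online learner predicts the labels of an adversarial sequence of examples, using polynomial time per round and making polynomially many mistakes. The online-to-batch conversion [Lit89] turns it into an efficient PAC learner relative to any oracle. It therefore suffices to start from PAC learners.

### 2.3 Differential Privacy

An algorithm $M$ is *$\varepsilon$-private* if $\Pr[M(S)\in T]\le e^\varepsilon\Pr[M(S')\in T]$ for all events $T$ and all datasets $S,S'$ that differ in one entry. The datasets need not be realizable.

Our learners form *items* from disjoint groups of examples and use new examples at every step. If each step is $\varepsilon$-private in its items for every value of the earlier outputs, then the whole learner is $\varepsilon$-private.

**Lemma 4 (Private selection [MT07, KLNRS11]).** *Let $\mathrm{loss}(w,\xi)\in\{0,1\}$ be computable in polynomial space without $O$, where $w\in\{0,1\}^L$. There is an $\varepsilon$-private query-efficient algorithm that takes $O((L+\log(1/\beta))/\varepsilon\eta^2)$ i.i.d. items $\xi$ and, with probability at least $1-\beta$, returns a $w$ whose expected loss is within $\eta$ of the minimum.*

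This is the exponential mechanism combined with Hoeffding's inequality. All sampling weights in this paper can be taken to be rationals of polynomial length, with partial sums computable in polynomial space. Polynomially many coins then realize every probability up to an exponentially small relative error, which preserves pure privacy. We suppress this rounding.

## 3 Private Learning with Local Oracles

### 3.1 Local Oracles

In this section each query has a security parameter $\lambda$. The query has length $\Theta(\lambda)$ and its answer has length $O(\lambda)$. The table $O_{\le\mu}$ of all queries with $\lambda\le\mu$ has size $2^{O(\mu)}$.

**Definition 5.** A set $\mathcal O$ of oracles is *local* if there are a constant $c$ and a simulator $\mathsf{Sim}$ with the following properties.

1. $\mathsf{Sim}$ is randomized and stateful, and runs in polynomial time with a PSPACE oracle only. Given $O_{\le\mu}$ and a finite set $K$ of query-answer pairs, it answers queries. With each answer it names at most $c$ queries of the same parameter, called *flags*.

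2. For each $O\in\mathcal O$, each query $q$ has a *closure* $\mathrm{cl}(q)$ consisting of at most $c$ queries. For $F\subseteq O$, let $\mathrm{cl}(F)$ be the union of the closures of its queries. A flag is *revealing* if it lies in $\mathrm{cl}(F)\setminus\mathrm{dom}\,K$.

3. For all $O\in\mathcal O$, all $\mu$ and all finite $K,F\subseteq O$, there is a distribution on oracles $O'\in\mathcal O$ containing $F$ such that, for every $t$-query algorithm $A$ and every set $\mathcal E$ of outputs,
$$\Pr[A^{\mathsf{Sim}}\in\mathcal E\text{ and no flag is revealing}]\le\Pr[A^{O'}\in\mathcal E]+\frac{ct(t+|K|+|F|)}{2^\mu}.$$

The simulator knows neither $F$ nor the closures. For example, the set of all length-preserving functions is local. The simulator answers from its table and from $K$ when it can, answers zero otherwise, and flags the query itself. Take $\mathrm{cl}(q)=\{q\}$, and let $O'$ extend $O_{\le\mu}\cup K\cup F$ by zeros.

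**Proposition 6.** *There is a local set $\mathcal O$ each of whose members gives perfectly correct implementations of all the primitives in item 1 of Theorem 1. For some $O\in\mathcal O$, all these implementations are secure against query-efficient adversaries.*

The proof is in Appendix A.

### 3.2 Prediction from a Pool

Fix a black-box learnable source. Let $n$ be the sample size of its learner at accuracy and confidence $\alpha/40$, and set $k=\lceil20n/\alpha\rceil$. A *pool* is a tuple $U=(z_1,\dots,z_k)$ of labeled examples $z_i=(x_i,y_i)$.

The algorithm $B(U)$ picks a uniform $i\in[k]$ and trains the learner on $n$ uniform draws from the other positions. It outputs $i$ and the resulting prediction for $x_i$. It never reads $y_i$. Let $t=\mathrm{poly}(d,1/\alpha)$ bound the running times of $B$ and $E$.

For the analysis, fix $O$, a key $s$, and a distribution $\mathcal D$ realizable with that key. For each $z$ in its support, fix an $r$ with $E^O(s,r)=z$. The *certificate* $F_z$ is the set of at most $t$ query-answer pairs in this computation. Put $F_U=\bigcup_iF_{z_i}$.

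**Lemma 7.** *If $O'\in\mathcal O$ contains $F_U$, then $B^{O'}(U)$ errs with probability at most $\alpha/10$.*

*Proof.* Every $z_i$ is an output of $E^{O'}(s,\cdot)$, so the uniform distribution on $U$ is realizable relative to $O'$. If the training examples were drawn from all $k$ positions, the error probability would be at most $\alpha/20$. Excluding position $i$ changes their distribution by at most $n/k\le\alpha/20$ in total variation. ∎

### 3.3 The Private Learner

An *annotator* is an oracle program that maps $x$ to a finite set $K(x)\subseteq O$. The *simulated run* on a pool $U$ executes $B(U)$ against $\mathsf{Sim}$ with the set $\bigcup_iK(x_i)$. Let $\mathrm{err}(K)$ be its error probability for $U\sim\mathcal D^k$.

A *context* $w$ consists of a position $j\in[k]$, annotated labeled examples for the other positions, and coins for $B$ and $\mathsf{Sim}$. In a *random context*, the position and coins are uniform, and the examples are drawn from $\mathcal D$ and annotated by $K$.

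Inserting $z=(x,y)$ and $K(x)$ at position $j$ determines a simulated run. Write $\mathrm{Flag}_w(z)$ for its set of flags, and $h_{K,w}(x)$ for its prediction when $y=0$. Once $K(x)$ is known, both can be computed without $O$ for every string $w$. Malformed strings give default values.

Set
$$\ell=ct,\quad\gamma=\frac{\alpha}{4k},\quad\eta=\frac{\gamma^2}{\ell^2},\quad m=\left\lceil\frac{4\ell}{\eta}\right\rceil,\quad J=\left\lfloor\frac{2\ell}{\eta}\right\rfloor+1,\quad\kappa=2m\ell J.$$
Let $\mu$ be the least integer with $ct(t+k\kappa+kt)2^{-\mu}\le\alpha/10$.

**Algorithm 1: Private learner for a local oracle**

1. Read $O_{\le\mu}$. Let $K_0(x)=\emptyset$.
2. For $i=0,\dots,J-1$, using the annotator $K_i$:
   - Form items $(z,K_i(x),I)$, where $I=\mathrm{Flag}_w(z)\cap\mathrm{Flag}_{w'}(z)$ for two new random contexts $w,w'$.
   - Use Lemma 4 with accuracy $\eta/4$ to select contexts $(w_1,\dots,w_m)$. The loss is $1$ exactly when $I\not\subseteq\bigcup_a\mathrm{Flag}_{w_a}(z)$.
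   - Define $K_{i+1}(x)$ by adding to $K_i(x)$ the real answers to all queries in $\mathrm{Flag}_{w_a}(x,y)$, for $a\in[m]$ and $y\in\{0,1\}$.
3. Annotate new examples with each of $K_0,\dots,K_{J-1}$. Use Lemma 4 with accuracy $\alpha/2$ and classification loss to select and output a hypothesis $h_{K_i,w}$.

Each selection has privacy parameter $\varepsilon$ and failure probability $\beta/(J+1)$.

**Theorem 8.** *Suppose a source is black-box learnable over a local set $\mathcal O$. For every $O\in\mathcal O$, Algorithm 1 is an $\varepsilon$-private $(\alpha,\beta)$-PAC learner for it. It runs in time $\mathrm{poly}(d,1/\alpha,\log(1/\beta),1/\varepsilon)$ with access to $O$ and PSPACE.*

*Proof.* Each example affects one item in one selection, so the algorithm is private.

Each round adds at most $2m\ell$ pairs to an annotation, regardless of its current size. Thus $|K_i(x)|\le\kappa$, and contexts have polynomial length. This gives the time bound for both the learner and its hypothesis.

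For accuracy, assume that every selection succeeds. Define the set of missing queries and the potential by
$$H_i(z)=\mathrm{cl}(F_z)\setminus\mathrm{dom}\,K_i(x),\qquad\Phi_i=\mathbb E_{z\sim\mathcal D}|H_i(z)|.$$
Then $0\le\Phi_i\le\ell$. We claim that $\mathrm{err}(K_i)>\alpha/2$ implies $\Phi_{i+1}\le\Phi_i-\eta/2$.

Apply Definition 5 to each pool, with $F=F_U$. The oracle $O'$ is independent of the coins of $B$, so Lemma 7 applies. Hence some flag is revealing with probability at least $\alpha/2-\alpha/10-\alpha/10\ge\alpha/4$. A revealing flag belongs to $H_i(z_j)$ for some $j$. Since a random context has a uniform position,
$$\Pr_{z,w}[\mathrm{Flag}_w(z)\cap H_i(z)\ne\emptyset]\ge\gamma.$$

Write $p_z(q)=\Pr_w[q\in\mathrm{Flag}_w(z)]$. Let $p_z^*$ be its maximum over $H_i(z)$, or zero if that set is empty. As $|H_i(z)|\le\ell$, we have $\mathbb E\,p_z^*\ge\gamma/\ell$. The two contexts defining $I$ are independent, so
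$$\Pr[I\cap H_i(z)\ne\emptyset]\ge\mathbb E\,(p_z^*)^2\ge\eta.$$

On the other hand, $m$ random contexts have expected loss at most
$$\mathbb E_z\sum_qp_z(q)^2(1-p_z(q))^m\le\frac1m\,\mathbb E_z\sum_qp_z(q)\le\frac\ell m\le\frac\eta4.$$
The selected tuple therefore has expected loss at most $\eta/2$. With probability at least $\eta/2$, the set $I$ both meets $H_i(z)$ and lies in $\mathrm{dom}\,K_{i+1}(x)$. This proves the claim.

Since $J\eta/2>\ell$, some $i<J$ has $\mathrm{err}(K_i)\le\alpha/2$. By averaging, we can fix the coins and the examples outside the test position so that the error stays at most $\alpha/2$. Take the test position as $j$. As $B$ does not read $y_j$, this gives a context $w$ for which $h_{K_i,w}$ has error at most $\alpha/2$. Step 3 thus returns a hypothesis with error at most $\alpha$. ∎

## 4 Private Learning with Generic Groups

Now let $p=p(d)$ be a prime of length $\mathrm{poly}(d)$, known to all algorithms. The oracle is the addition table of a group $G$ on the set of *labels* $[p]$. Let $\mathcal G$ be the set of all such tables. The identity $o$ can be found with $O(\log p)$ queries. In this section, "label" always means the name of a group element.

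**Theorem 9.** *Every source that is black-box learnable over $\mathcal G$ has a learner that, for every $O\in\mathcal G$, is $\varepsilon$-private and $(\alpha,\beta)$-accurate. It runs in time $\mathrm{poly}(d,1/\alpha,1/\beta,1/\varepsilon)$ with access to $O$ and PSPACE.*

Write $\mathbb F=\mathbb F_p$. For a set $\Lambda$ of labels, $\mathbb F^\Lambda$ is the vector space with basis $\{e_u:u\in\Lambda\}$. The linear map $\mathrm{ev}:\mathbb F^{[p]}\to G$ sends $e_u$ to $u$. It can be computed with polynomially many queries on vectors of polynomial support. A *relation* is a vector in its kernel. Every vector $f$ gives a relation $\bar f=f-e_{\mathrm{ev}(f)}$.

We use the following fact several times. If $X_0,\dots,X_m$ are i.i.d. subspaces of a space of dimension at most $q$, then
$$\Pr[X_0\not\subseteq X_1+\dots+X_m]\le q/m.\tag{1}$$
Indeed, at most $q$ of the subspaces fail to lie in the sum of the others, and they are exchangeable.

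### 4.1 Simulating a Group

Let $R$ be a space of relations containing $e_o$. The simulator $\mathsf{Sim}(R)$ keeps an expression $\mathrm{ex}(u)$ for each label, initially $e_u$. On a query $(u,v)$ it does the following.

1. Compute $a=\mathrm{ex}(u)+\mathrm{ex}(v)$.
2. Flag $a$. For every label $u'$ seen so far in the run, including $u$ and $v$, also flag $\mathrm{ex}(u')$ and $a-\mathrm{ex}(u')$.
3. If some label $u'$ has $a-\mathrm{ex}(u')\in R$, return the least one. Otherwise return a uniform label, call it *fresh*, and set its expression to $a$.

This takes polynomial time by linear algebra. A run with $t$ queries has at most $7t^2$ flags.

Given a space of relations $R'\supseteq R$, call a flag $f$ *revealing* if
$$\bar f\in R'\setminus R\quad\text{and}\quad\mathrm{supp}\,f\cup\{\mathrm{ev}(f)\}\subseteq\mathrm{supp}\,R'.$$

**Lemma 10.** *There is a distribution on tables $O'\in\mathcal G$ satisfying all relations in $R'$ such that, for every $t$-query algorithm $A$ and every set $\mathcal E$,*
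$$\Pr[A^{\mathsf{Sim}(R)}\in\mathcal E\text{ and no flag is revealing}]\le\Pr[A^{O'}\in\mathcal E]+O(\sigma^2/p),$$
*where $\sigma=|\mathrm{supp}\,R'|+3t$.*

*Proof.* A *collision* occurs if a fresh label lies in $\mathrm{supp}\,R'$ or has already been seen. This has probability at most $\sigma^2/p$. We consider only runs without collisions.

In $\mathsf{Sim}(R')$, distinct labels have distinct expressions modulo $R'$. For two labels that are not fresh, this holds because $R'\subseteq\ker\mathrm{ev}$. For fresh labels it holds by construction.

Run $\mathsf{Sim}(R)$ and $\mathsf{Sim}(R')$ with the same coins. At their first disagreement, some label $u'$ has $a-\mathrm{ex}(u')\in R'\setminus R$. If $u'$ has been seen, this difference is a revealing flag. Otherwise $u'=\mathrm{ev}(a)$ and $u'\notin\mathrm{supp}\,a$, so $a$ is a revealing flag. It remains to compare $\mathsf{Sim}(R')$ with a group.

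Choose a uniform linear functional $\varphi$ on $\mathbb F^{\mathrm{supp}\,R'}$ that vanishes on $R'$. If it is injective on the labels, extend it to a uniformly random bijection $[p]\to\mathbb F$, and let $O'$ be the induced addition table. Otherwise let $O'=O$.

Fix a collision-free transcript of $\mathsf{Sim}(R')$ with $\nu$ fresh labels. Given the queries, the simulator produces its answers with probability $p^{-\nu}$. Let $S$ consist of $\mathrm{supp}\,R'$ and the non-fresh labels in the transcript.

A uniform functional on $\mathbb F^S/R'$ separates two given distinct vectors with probability $1-1/p$. So, up to statistical distance $O(\sigma^2/p)$, the injective case occurs and $\varphi|_S$ is such a functional. With probability $1-O(\sigma^2/p)$ it separates the expressions of all the fresh labels and all the labels in $S$. Conditioned on this, the bijection sends each fresh $u$ to $\varphi(\mathrm{ex}(u))$ with probability at least $p^{-\nu}$. In that case $O'$ produces the same transcript. Summing over transcripts proves the lemma. ∎

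### 4.2 Private Selection of Group Elements

We need to select a string together with a tuple of group elements. Lemma 4 does not apply, because scoring a tuple requires the oracle.

Suppose each item $\xi$ comes with a set $\Delta(\xi)$ of at most $Q$ labels. Suppose a polynomial-space map, which does not use $O$, sends each $w\in\{0,1\}^L$ and item $\xi$ to

- a vector $v$ of polynomial support,
- coefficients $b\in\mathbb F^r$, and
- a target set $T\subseteq\Delta(\xi)$,

where $v\in\mathbb F^{\Delta(\xi)}$ whenever $T\ne\emptyset$. A *candidate* is a pair $(w,g)$ with $g\in G^r$. It *succeeds* on $\xi$ if $\mathrm{ev}(v)+b\cdot g\in T$.

**Lemma 11.** *There is a query-efficient algorithm that takes $\mathrm{poly}(L,r,Q,\log p,1/\eta,1/\beta,1/\varepsilon)$ items and candidates and is $\varepsilon$-private with respect to changing any one of them. Suppose they are drawn independently from two distributions under which a random candidate succeeds on a random item with probability at least $\eta$. Then with probability at least $1-\beta$, the algorithm outputs a candidate with success probability at least $\eta/4$.*

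*Proof.* Divide the input into *main items* $\xi_1,\dots,\xi_N$ and $H$ *batches*. Each batch has $N'$ reference items and $M$ candidates. We choose $N,H,N',M$ below, in that order.

*Certificates of consistency.* If $(w,g)$ succeeds on item $i$, it satisfies an equation $b_i\cdot g=\mathrm{ev}(a_i)$, where $a_i=e_u-v_i$ for a unique target $u$. For a set $I$ of items, define
$$\mathrm{Rel}(w,g;I)=\Big\{\sum_i c_ia_i:\ \sum_i c_ib_i=0\Big\},$$
with sums over the items of $I$ on which $(w,g)$ succeeds. This is a space of relations.

For each batch and each main item $j$, let $I$ consist of $\xi_j$ and the batch's reference items. Let $Y_j$ be the sum of the spaces $\mathrm{Rel}(w,g;I)$ over the batch's candidates. We compute all these spaces using the oracle.

A *selection* consists of a string $w$, a set $S\subseteq[N]$, and a target $u_j\in T_j$ for each $j\in S$. It specifies the system
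$$b_j\cdot g=\mathrm{ev}(a_j)\quad(j\in S),\qquad a_j=e_{u_j}-v_j,$$
in the unknown $g$. A batch *certifies* the selection if there is an $r$-tuple $\tilde g$ of vectors on the labels of its reference items such that $a_j-b_j\cdot\tilde g\in Y_j$ for all $j\in S$.

Certification can be checked without further queries. It is preserved when elements are removed from $S$. It implies that the system is consistent, since $\mathrm{ev}(\tilde g)$ is a solution.

*The algorithm.* Let $\rho=\varepsilon\beta/100$ and $\theta=\rho/Q$. With probability $\beta/4$, output $\bot$. Otherwise sample a selection with weight
$$\theta^{|S|}\;p^{-\mathrm{rank}\{b_j:\,j\in S\}}\;(1+\rho)^{C-H},$$
where $C$ is the number of batches that certify it. Solve its system by Gaussian elimination, using the oracle for the right-hand sides. Output $\bot$ if it is inconsistent. Otherwise output $w$ and a uniformly random solution $g$.

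A consistent system has $p^{r-\mathrm{rank}}$ solutions. So the total weight leading to the output $(w,g)$ is
$$W(w,g)=p^{-r}\sum\theta^{|S|}(1+\rho)^{C-H},\tag{2}$$
summed over the selections with string $w$ whose systems $g$ satisfies.

*Privacy.* Changing a batch changes each weight by a factor of at most $1+\rho$.

Now consider changing main item $j$. Selections that omit $j$ keep their weights. Adding $j$ to such a selection cannot lower the rank or raise $C$, and there are at most $Q$ ways to add it. Hence the selections containing $j$ weigh at most $\rho$ times as much as those omitting it. This holds both in the normalizing constant and in (2).

In either case, the probability of each output other than $\bot$ changes by a factor of at most $(1+\rho)^2$. The probability of $\bot$ therefore changes by at most $3\rho$, and it is always at least $\beta/4$. This gives $\varepsilon$-privacy.

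*Accuracy.* Let $\mathrm{sat}(w,g)$ count the main items on which $(w,g)$ succeeds. By (2),
$$W(w,g)\le p^{-r}(1+\theta)^{\mathrm{sat}(w,g)}.$$
Equality holds if every batch certifies the selection consisting of all these successes. Call such a candidate *fully certified*.

Choose $N$ so that, except with probability $\beta/4$, every candidate has $\mathrm{sat}/N$ within $\eta/16$ of its success probability. Require also that
$$2^Lp^r(1+\theta)^{-\eta N/8}\le\beta/8.$$
Inconsistent selections have $C=0$, so their total weight is at most $2^L(1+\rho)^{N-H}$. Choose $H$ to make this at most $p^{-r}\beta/8$.

Now draw a new candidate $(w,g)$ and fix a batch. By (1), the following two statements hold for all main items $j$, except with probability $N(r/N'+(N'+1)Q/M)$.

- If the candidate succeeds on item $j$, then $b_j$ is in the span of the vectors $b_i$ of the reference items on which it succeeds.
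- Its space $\mathrm{Rel}$ for item $j$ and the reference items is contained in $Y_j$.

Choose a basis among those reference vectors $b_i$, and choose $\tilde g$ with $b_i\cdot\tilde g=a_i$ on that basis. The two statements give $a_j-b_j\cdot\tilde g\in Y_j$ for every successful $j$. So the batch certifies all the successes.

Choose $N'$ and $M$ so that the new candidate is fully certified except with probability $\beta\eta/8$. At least an $\eta/2$ fraction of candidates have success probability at least $\eta/2$. Hence some fixed candidate of this kind is fully certified except with probability $\beta/4$.

On the good events, this candidate has weight at least $p^{-r}(1+\theta)^{7\eta N/16}$. Each candidate with success probability below $\eta/4$ has weight at most $p^{-r}(1+\theta)^{5\eta N/16}$. Such candidates and the inconsistent selections together have probability at most $\beta/4$. The four failure probabilities sum to $\beta$. ∎

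### 4.3 Proof of Theorem 9

We keep $B$, $k$, $t$ and the certificates from Section 3.2. A certificate $F_z$ mentions at most $3t$ labels and asserts at most $t$ relations. Let $R_F(U)$ be the span of the relations asserted by $F_U$.

The learner maintains a public set $\Pi$ of labels and a public annotator. The annotator maps $x$ to a set $\Lambda(x)$ of labels and a space $R(x)\subseteq\mathbb F^{\Pi\cup\Lambda(x)}$ of relations. Initially $\Pi=\{o\}$, $\Lambda(x)=\emptyset$ and $R(x)=\mathrm{span}(e_o)$.

The simulated run on a pool uses $R(U)=\sum_iR(x_i)$. The *known* labels of the pool are $\Pi\cup\bigcup_i\Lambda(x_i)$. Set
$$\ell=7t^2,\quad\gamma=\frac{\alpha}{8k\ell},\quad\eta=\frac{\gamma^2}{12t},\quad J=\left\lfloor\frac{8kt}{\gamma}\right\rfloor+1,\quad\kappa=2J\left(\left\lfloor\frac4\eta\right\rfloor+1\right).$$
We will always have $|\Lambda(x)|\le\kappa$.

A context now also contains an index in $[\ell]$, which is uniform in a random context. Let $f_w(z)$ be the flag with that index, provided it has the form $e_u$ or is supported on known labels. Otherwise let $f_w(z)=0$.

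Given a context with position $j$, we split a vector as $f=\pi+\sum_ia_i$. Coordinates in $\Pi$ go to $\pi$. Any other coordinate goes to $a_i$ for the least $i$ whose $\Lambda(x_i)$ contains it, or to $a_j$ if there is none.

Let $g_w\in G^{k\kappa}$ list the labels in the context's sets $\Lambda(x_i)$, padded with $o$. Let $b$ give the coefficients of $\sum_{i\ne j}a_i$ on this list. For any $g\in G^{k\kappa}$, define
$$\mathrm{val}(f;g)=\mathrm{ev}(\pi+a_j)+b\cdot g.$$
This has the form used in Lemma 11, with $v=\pi+a_j$. Also $\mathrm{val}(f;g_w)=\mathrm{ev}(f)$.

The learner runs $J$ rounds of three steps each. During a round, all simulations and splittings use the state from the start of the round. Updates go to copies $\Pi',\Lambda',R'$, which replace the state at the end. An output of $\bot$ causes no update. In the analysis we assume that every selection meets its guarantee.

**Step 1: Finding labels.** Repeat the following $\lfloor4/\eta\rfloor+1$ times. An item is an annotated example $z$ together with a label $u=\mathrm{ev}(f_{w'}(z))$ from its own random context $w'$. Apply Lemma 11 to $\mathrm{val}(f_w(z);g)$ with
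$$\Delta=\Pi\cup\Lambda(x)\cup\{u\},\qquad T=\{u\}\setminus\Lambda'(x),$$
taking $T=\emptyset$ if $v\notin\mathbb F^\Delta$. The input candidates are $(w,g_w)$ for random contexts $w$. For the selected $(w,g)$, add the two labels $\mathrm{val}(f_w(x,y);g)$, $y\in\{0,1\}$, to $\Lambda'(x)$.

Let $\nu_z$ be the law of $\mathrm{ev}(f_w(z))$ over random contexts. An input candidate succeeds with probability $\mathbb E_z\sum_{u\notin\Lambda'(x)}\nu_z(u)^2$, a quantity that never increases. While it is at least $\eta$, each iteration raises $\mathbb E_z\,\nu_z(\Lambda'(x))$ by at least $\eta/4$. So it ends below $\eta$. By Cauchy–Schwarz,
$$\Pr_{z,w}[\mathrm{ev}(f_w(z))\text{ is a label of }F_z\text{ outside }\Lambda'(x)]\le\sqrt{3t\eta}=\gamma/2.\tag{3}$$

**Step 2: Relating examples to public labels.** Let $f=f_w(z)$. If all labels in $\mathrm{supp}\,f\cup\{\mathrm{ev}(f)\}$ are known, let $a_w(z)\in\mathbb F^{\Lambda(x)}$ be part $j$ of the splitting of $\bar f$. Otherwise let $a_w(z)=0$. Write $V(x)=R'(x)+\mathbb F^{\Pi'}$. This step ensures
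$$\Pr_{z,w}[a_w(z)\notin V(x)]<\delta,\qquad\text{where }\delta=\gamma/4k.\tag{4}$$

Put $\eta'=\delta/(2k\kappa+2)$ and repeat the following $\lfloor4\kappa/\eta'\rfloor+1$ times. An item is an annotated example $z$ together with the span $X$ of $a_{w'}(z)$ over $\lceil2\kappa/\delta\rceil$ random contexts $w'$ of its own.

The string in a candidate is a context together with a *pointer*. The pointer is either empty or designates an entry $u$ of one of the $k$ lists $\Lambda(x_i)$. Let $f'=f-e_u$, or $f'=f$ if no entry is designated. Split $f'$ to get $\pi,a_j,b$.

Apply Lemma 11 with parameter $\eta'$ to $\mathrm{val}(f';g)$. Take $\Delta=\Pi\cup\Lambda(x)$. Take $T=\Pi$ if $a_j\in X\setminus V(x)$, and $T=\emptyset$ otherwise. Each input candidate has a random context $w$, a uniform pointer, and $g=g_w$.

Add the coordinates of the selected $g$ to $\Pi'$. For each $y\in\{0,1\}$, the annotator checks whether $a_j\in\mathbb F^{\Lambda(x)}$ and $\mathrm{val}(f';g)\in\Pi$. If so, it adds to $R'(x)$ the relation
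$$\pi+a_j+\sum_ib_ie_{g_i}-e_{\mathrm{val}(f';g)}.$$

Suppose (4) does not yet hold. By (1), $a_w(z)\in X\setminus V(x)$ with probability at least $\delta/2$. In that case one of the $k\kappa+1$ pointers gives a success: the empty pointer if $\mathrm{ev}(f)\in\Pi$, and a pointer to $\mathrm{ev}(f)$ otherwise. The selected candidate therefore succeeds with probability at least $\eta'/4$.

Each success puts a new vector of $X$ into $V(x)$. So the expectation of $\dim((X+V(x))/V(x))$, which starts at most $\kappa$, drops by at least $\eta'/4$. This cannot happen in every iteration. Since $V(x)$ only grows, (4) holds at the end.

**Step 3: Finding relations among public labels.** Take a random pool and flag $f$, as above. If $\bar f\in R'(U)+\mathbb F^{\Pi'}$, let $\pi^*$ be the first vector in $\mathbb F^{\Pi'}$ with $\bar f-\pi^*\in R'(U)$. Otherwise let $\pi^*=0$. In both cases $\pi^*$ is a relation.

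Let $m=\lceil16|\Pi'|/\gamma\rceil$. An item is a sample of $\pi^*$ together with the span $X$ of $m^2$ further samples. Use Lemma 4 with accuracy $\gamma/8$ to select a subspace $P\subseteq\mathbb F^{\Pi'}$. The loss is zero exactly when $\pi^*\in P\subseteq X$.

By (1), the span of $m$ independent samples has expected loss at most $|\Pi'|/m+m|\Pi'|/m^2\le\gamma/8$. So the selected $P$ has expected loss at most $\gamma/4$. In particular, $P$ lies in some $X$ and consists of relations. Add $P$ to every $R'(x)$.

**Progress.** Consider the potential
$$\Psi=\mathbb E_z\big|\{\text{labels of }F_z\}\setminus\Lambda(x)\big|+\mathbb E_U\dim\frac{R(U)+R_F(U)}{R(U)}.$$
It starts at most $4kt$, and neither term ever increases.

Suppose the simulated run errs with probability above $\alpha/2$ at the start of a round. Apply Lemma 10 to the spaces $R(U)\subseteq R(U)+R_F(U)$, and assume for now that its error term is at most $\alpha/10$. By Lemma 7, some flag is revealing with probability at least $\alpha/4$.

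If the support of a revealing flag contains an unknown label $u$, then $u$ occurs in a certificate and $e_u$ is also a flag. Thus, for a random pool, position $j$ and flag $f$, at least one of the following events has probability at least $\gamma$.

- (a) The label $\mathrm{ev}(f)$ occurs in $F_{z_j}$ and is outside $\Lambda(x_j)$.
- (b) All labels in $\mathrm{supp}\,f\cup\{\mathrm{ev}(f)\}$ are known, and $\bar f\in(R(U)+R_F(U))\setminus R(U)$.

In case (a), inequality (3) shows that the first term of $\Psi$ drops by at least $\gamma/2$.

In case (b), apply (4) to all $k$ positions. Outside an event of probability $\gamma/4$, every part $a_i$ of $\bar f$ lies in $V(x_i)$, so $\bar f\in R'(U)+\mathbb F^{\Pi'}$. Outside a further event of probability $\gamma/4$, Step 3 puts $\bar f$ in $R'(U)$. So the second term drops by at least $\gamma/2$.

Since $J\gamma/2>4kt$, some round starts with error at most $\alpha/2$. The last step of Algorithm 1 then finds a hypothesis with error at most $\alpha$.

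**Resources.** Only Step 1 enlarges $\Lambda(x)$, which gives $|\Lambda(x)|\le\kappa$. Only Step 2 enlarges $\Pi$, and it adds at most $k\kappa$ labels per iteration. No iteration count depends on $|\Pi|$. So all supports, contexts and sample sizes are polynomial.

In particular, the error term in Lemma 10 is at most $\alpha/10$ once $p$ exceeds a fixed polynomial in $k,t,1/\alpha$. For smaller $p$, the learner reads the whole addition table, uses it in place of the simulator, and runs only the final selection.

Divide $\beta$ among the polynomially many selections. Every example affects one item or one input candidate of one selection, so the learner is $\varepsilon$-private. ∎

## 5 Consequences

### 5.1 No Black-Box Separation

A *black-box separation* from a primitive is a source and a polynomial-time PAC or online learner with two properties.

1. The learner is correct for every correct implementation $O$ of the primitive.
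2. For every oracle $\Gamma$, if $O$ is secure against polynomial time relative to $(O,\Gamma)$, then the source has no polynomial-time private learner relative to $(O,\Gamma)$.

A fully black-box security reduction [RTV04], which runs the private learner and evaluates its hypotheses, establishes property 2.

**Corollary 12.** *There is no black-box separation from any combination of one-way permutations, collision-resistant hashing, trapdoor permutations, IBE and FHE. Nor is there one from the discrete logarithm, CDH or DDH assumption in a single group of prime order. This holds for both pure and approximate privacy.*

*Proof.* Take $\Gamma=\mathrm{PSPACE}$. For the first statement, use the secure oracle of Proposition 6 and apply Theorem 8.

For the second, take uniformly random addition tables with $p$ exponentially large. Against any $q$-query algorithm, the advantage in each of the three problems is $O(q^2/p)$ by Shoup's argument [Sho97], with each label introduced by the adversary treated as a new indeterminate. As at the end of Appendix A, we can fix a sequence of tables that is secure against all query-efficient adversaries. Now apply Theorem 9.

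Pure privacy implies approximate privacy, so both cases follow. ∎

### 5.2 Traitor Tracing

A traitor tracing scheme gives $N$ users keys that all decrypt the same ciphertexts. Given a useful decoder built by a coalition, a tracer must name a member of the coalition. The coalition may obtain encryptions of bits of its choice.

**Corollary 13.** *Consider a scheme that is perfectly correct for every oracle in a local set, or in $\mathcal G$. Suppose setup, generation of one key, encryption and decryption each take time at most $t$. Then a query-efficient coalition of at most $n=\mathrm{poly}(t)$ random users builds, with probability at least $9/10$, a decoder with error at most $1/10$. Every tracer, even an unbounded one holding all the keys, names a member of this coalition with probability at most $en/N$.*

*Proof.* Define a source whose key is the randomness of setup. An example consists of a user key and an encryption of a bit $y$, and is classified as $y$. It is black-box learnable from one example: decrypt using that example's user key.

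Fix all the user keys. The coalition draws independent uniform users $i_1,\dots,i_n$ and pairs each key with an encryption of a random bit. It runs the learner of Theorem 8 or 9 with $\varepsilon=1$ and $\alpha=\beta=1/10$.

If example $j$ is replaced by a fixed string, the tracer's output is independent of $i_j$, so it equals $i_j$ with probability at most $1/N$. By privacy, this probability is at most $e/N$ in the real experiment. Sum over $j$. ∎

Tracing with constant probability therefore forces $t\ge N^{\Omega(1)}$. Together with the secure oracles used in Corollary 12, this proves Theorem 2.

### 5.3 Comparison to [TZ17] and [ZZ18]

Tang and Zhang [TZ17] introduced the use of query-efficient private algorithms to attack traitor tracing. In the random oracle model they proved $\ell_k\ell_c^2\ge\tilde\Omega(N)$, where $\ell_k$ and $\ell_c$ are the key and ciphertext lengths. They assume that user keys are generated without the oracle. Corollary 13 lets every algorithm use the oracle, and covers IBE, FHE and groups. It bounds running time rather than length, so neither result implies the other. It contrasts with the polylogarithmic schemes known from learning with errors [GKW18], which use more than generic IBE and FHE.

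Zhandry and Zhang [ZZ18] ruled out order-revealing encryption for large message spaces in the random oracle and generic group models. Their result tolerates negligible correctness error, and it blocks the particular construction of [BZ16]. Corollary 12 applies to every black-box learnable class, however its hardness is argued.

## 6 Conclusion

One-way functions suffice to make online learning harder than private learning. Used as black boxes, even IBE and FHE together cannot make private learning harder than PAC learning, and neither can a generic group. Several questions remain.

**Imperfect correctness.** Does the conversion hold for a source that is learnable for most keys relative to a random oracle? Our completed oracle $O'$ depends on the key through the annotations, so average-case correctness does not give Lemma 7.

**Non-black-box constructions.** Can garbled circuits or proof systems yield a separation from one-way functions? Merely proving that examples are well formed addresses a requirement that our theorems already waive.

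**Algebraic structure.** Lemma 11 relies on linear equations. Which richer algebraic structures admit a similar private selection procedure?

## Appendix A: Proof of Proposition 6

The product of two local sets is local. To see this, apply Definition 5 to one component at a time, treating the other component as part of the algorithm $A$. We give two local sets and take their product.

Each has separate tables for each $\lambda$. For $\lambda\le\mu$, both $\mathsf{Sim}$ and $O'$ copy $O$. For larger $\lambda$, the simulator fills in missing table entries uniformly and remembers them. A *collision* occurs if a newly drawn $\lambda$-bit value already appears in $K$, in a query of $\mathrm{cl}(F)$ or its answer, or in the run up to and including the current query. This has probability $O(t(t+|K|+|F|)2^{-\mu})$.

Call a transcript *good* if it has no collision and no revealing flag. It suffices to show that each good transcript is at least as likely under $O'$ as under $\mathsf{Sim}$.

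### A.1 A Tower of Permutations

For each tuple $u$ of at most two $\lambda$-bit strings, let $P_u$ be a permutation of $\{0,1\}^\lambda$. The queries are
$$\mathsf{fwd}(u,x)=P_u(x),\qquad\mathsf{inv}(u,w,y)=\big(v,P_{(u,v)}^{-1}(y)\big)\ \text{ with }v=P_u(w).$$
In an $\mathsf{inv}$ query, $u$ has at most one entry. These queries implement the following primitives.

- The one-way permutation is $P_\emptyset$. The hash function is the first half of its output.
- The trapdoor permutation is $P_{pk}$, where $pk=P_\emptyset(sk)$.
- For IBE, let $mpk=P_\emptyset(msk)$, and let identities be strings whose second half is zero. The key for $id$ is $P_{mpk}^{-1}(id)$. A bit $b$ is encrypted as $P_{(mpk,id)}(b\|r)$ for a uniform $r$.

A query with its answer states one or two *facts* of the form $P_u(x)=y$. Close this set of facts as follows: with any fact about $P_{(u,v)}$, include the true fact $P_u(w)=v$. Let $\mathrm{cl}(q)$ contain, for each resulting fact, the $\mathsf{fwd}$ query and (if one exists) the $\mathsf{inv}$ query that evaluate it. This is at most five queries.

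The simulator starts from the facts of $K$. It flags each query, and for $\mathsf{inv}(u,w,y)$ it also flags $\mathsf{fwd}(u,w)$. Let $O'$ be uniform subject to the facts of $K$ and the closed facts of $F$.

We show by induction that a good run stays consistent with these facts. Suppose the simulator must draw a value that is fixed by a closed fact of $F$.

- For a forward evaluation, the flagged $\mathsf{fwd}$ query is revealing.
- For an inversion of $P_{(u,v)}$, the run has just obtained $P_u(w)=v$. By closure and consistency, $w$ is the true preimage of $v$. So the flagged $\mathsf{inv}$ query is revealing.

Thus every new evaluation in a good run is at an unconstrained point. Its value is unused because there is no collision. The simulator gives that value probability $2^{-\lambda}$, and $O'$ gives it at least that much.

### A.2 Homomorphic Encryption

The tables are a permutation $P$ of $\{0,1\}^\lambda$, a function $H$ from queries to $\{0,1\}^\lambda$, and a bit $M(pk,\rho)$ for each *position* $(pk,\rho)$. Under $pk$, the ciphertext $(\rho,a)$ has plaintext $a\oplus M(pk,\rho)$. The queries are as follows.

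- $\mathsf{gen}(sk)$ returns $P(sk)$.
- $\mathsf{mask}(sk,\rho)$ returns $P(sk)$ and $M(P(sk),\rho)$.
- $\mathsf{enc}(pk,b,r)$ returns $(\rho,b\oplus M(pk,\rho))$, where $\rho$ is $H$ applied to the query.
- $\mathsf{nand}(pk,c_1,c_2)$ does the same, with $b$ the NAND of the two plaintexts.

For all tables, this is a perfectly correct and compact FHE scheme for Boolean circuits.

A query involves one public key $pk$ and at most three positions, all visible from the query and its answer. Its closure consists of itself, $\mathsf{gen}(sk)$, and $\mathsf{mask}(sk,\rho)$ for those positions, where $sk=P^{-1}(pk)$.

Call $pk$ *open* if $K$ shows that $P(sk)=pk$ for some $sk$. Call it *sealed* if it occurs in $K\cup F$ and is not open.

The simulator starts from the entries of $P$ and $H$ shown by $K$. On the positions of $K$, it sets $M$ to the first assignment consistent with $K$. It flags each query, and also $\mathsf{gen}(sk)$ for a $\mathsf{mask}$ query. Under an open key, it also flags $\mathsf{mask}(sk,\rho)$ for each position involved.

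In $O'$, the entries of $P$ and $H$ shown by $K\cup F$ have their true values. So does $M$ on the positions of $F$, and on the positions of $K$ under sealed keys. On the other positions of $K$, it has the simulator's values. Everything else is uniform. Then $F\subseteq O'$.

A good run never evaluates an entry of $P$ or $H$ that is shown by $F$ but not by $K$. Its new values for these tables are therefore at least as likely under $O'$. The remaining answer bits can be compared one key at a time.

- Under a key absent from $K\cup F$, the table $M$ is uniform in both experiments.
- Under an open key, a good run reads a position of $F$ only if its $\mathsf{mask}$ query is in $K$. The simulator then has the true value. All other positions have the same distribution in both experiments.
- Under a sealed key, a good run makes no $\mathsf{mask}$ query. Queries in $K$ get their recorded answers in both experiments. Every other new query is masked by a bit at an unused position, so these answer bits are jointly uniform in both.

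This proves locality.

### A.3 Security

Choose all tables uniformly and sample them lazily during a security game with $q$ queries. Except with probability $O(q^22^{-\lambda/2})$, both of the following hold.

- No half of a newly drawn $\lambda$-bit value is zero or repeats a half of an earlier value.
- The adversary never guesses one of the challenger's uniform secret strings.

On this event the adversary finds no hash collision and inverts neither challenge permutation.

In the IBE game, it cannot invert $P_{mpk}$ itself, and no new forward evaluation lands on an identity. So it has no key for the challenge identity. The challenge is then a uniform value whose preimage it never queries, for either plaintext.

In the FHE game, it makes no $\mathsf{mask}$ query under the challenge key. As for a sealed key, every new ciphertext it sees is uniform, including the challenge.

Thus every query-efficient adversary has negligible advantage on average over the tables. For decision games, the same argument applied to two independent runs bounds the mean squared advantage. There are countably many adversaries, so Markov's inequality and the Borel–Cantelli lemma give one oracle that is secure against all of them. ∎
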